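# Dirichlet problems with a bound on the potential: exact criteria for solvability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a bound on the potential $F$ of $f$ is enough, by itself, to solve the Dirichlet problem for $-\Delta_pu=f(x,u)$ on a bounded domain of $\mathbf R^n$. Let $p\ge2$. Every continuous $f$ with $f(x,0)\ge0$ and $F<\Phi$ admits a non-negative solution of height less than $\rho$ if and only if the connected component of $0$ in a sub-level set of the energy associated with $\Phi$ does not reach the height $\rho$. The proof also shows that Hammerstein's existence theorem is false without a growth condition: for $n\ge2$ there is a smooth $f$, with potential bounded above, such that $-\Delta u=f(x,u)$ has no weak solution. For non-negative $f$ and all $p>1$, we find the exact solvability threshold under the bound $F(x,\rho)\le m(x)$. It obeys a symmetrization inequality and, for constant $m$, it is governed by the first eigenvalue.

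**Key words:** Sub-level set; connected component; $p$-Laplacian; variational principle; non-existence; symmetrization.

**2020 Mathematics Subject Classification:** 35J92; 35J20; 35A01; 49K20.

&nbsp;

Throughout, $\Omega\subset\mathbf R^n$ is a bounded connected open set, with no regularity assumed, $p>1$ and $X=W^{1,p}_0(\Omega)$. We write
$$A(\xi)=|\xi|^{p-2}\xi,\qquad \Delta_pu=\operatorname{div}A(\nabla u),\qquad K_\rho=\{u\in X:0\le u\le\rho\},$$
$$E(u)=\frac1p\int_\Omega|\nabla u|^pdx,\qquad J_\Phi(u)=E(u)-\int_\Omega\Phi(x,u)\,dx .$$
The first Dirichlet eigenvalue of $-\Delta_p$ is $\lambda_{1,p}$.

For a Carathéodory function $f$, we set $F(x,s)=\int_0^sf(x,t)\,dt$ and study the problem
$$-\Delta_pu=f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{$P_f$}$$
A *weak solution* is a function $u\in X$ such that $f(\cdot,u)\in L^1_{\rm loc}(\Omega)$ and the equation holds in distributions. Bounded elements of $X$ with compact support are then admissible test functions. If $f(\cdot,u)\in L^1(\Omega)$, all bounded elements of $X$ are.

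In Theorem 8 of [13], Ricceri solves $(P_f)$ for a non-negative $f=f(s)$ which satisfies $pF(\rho)<\lambda_{1,p}\rho^p$ at one point, under further conditions on the growth and the shape of $f$. He applies his variational principle [12], whose quantitative hypothesis, like that of Hammerstein's theorem [9], is an upper bound on the potential. This leads us to ask which upper bounds on the potential guarantee a solution without any other information. Our main result characterizes them.

**THEOREM 1.** - *Let $p\ge2$ and $\rho>0$. Let $\Phi:\overline\Omega\times[0,\rho]\to\mathbf R$ be continuous, with $\Phi(\cdot,0)>0$. Denote by $\mathcal C$ the connected component containing $0$, in the norm topology, of the set*
$$\{u\in K_\rho:J_\Phi(u)<0\}.$$
*The following assertions are equivalent:*

*(i) for every continuous $f:\overline\Omega\times[0,\rho]\to\mathbf R$ such that $f(\cdot,0)\ge0$ and $F<\Phi$, problem $(P_f)$ has a weak solution $u\ge0$ with $\|u\|_\infty<\rho$;*

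*(ii) the same holds for every polynomial $f$ with these two properties;*

*(iii) $\|u\|_\infty<\rho$ for all $u\in\mathcal C$.*

The implication (iii)$\Rightarrow$(i) is a minimization argument in the spirit of [12]. The substance of the theorem is the converse: whenever that argument is unavailable, some admissible problem has no solution in the required range, minimizing or not.

Two elementary facts will be used repeatedly. First,
$$J_\Phi(u\wedge v)+J_\Phi(u\vee v)=J_\Phi(u)+J_\Phi(v).\tag1$$
Second, if $u,w\in W^{1,p}(\Omega)$ and $\varphi=(u-w)^+\in X$, then
$$\int_\Omega(A(\nabla u)-A(\nabla w))\cdot\nabla\varphi\,dx\le0\quad\Longrightarrow\quad u\le w.\tag2$$

We prepare the proof with four lemmas, in which $p\ge2$, so that $A$ is of class $C^1$.

A *lifting* is a continuous function $(x,t)\mapsto u_t(x)$ on $\overline\Omega\times[0,T]$ which is non-decreasing in $t$, vanishes for $x$ outside a compact subset of $\Omega$, and is $C^\infty$ on $\Omega\times[t_{i-1},t_i]$ for some finite partition of $[0,T]$. Its *work* is the continuous function
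$$W_t(x)=\int_0^t(-\Delta_pu_\tau)(x)\,\partial_\tau u_\tau(x)\,d\tau .$$
Works add up when liftings are concatenated, and $\int_\Omega W_t\,dx=E(u_t)-E(u_0)$.

The key point is that work can be transferred from one part of $\Omega$ to another while $u$ hardly moves. It is carried by thin travelling layers, scaled like the transition layers of Modica and Mortola [11].

**LEMMA 1.** - *Let $u\in C_c^\infty(\Omega)$ and $\eta>0$. Let $D\subset\Omega$ be open and connected, and let $g\in C_c(D)$ have integral zero. Then there are $z\in C_c^\infty(D)$, with $\|z\|_{C^2}\le\eta$, and a lifting from $u$ to $u+z$ such that*
$$W_t\le g^++\eta\quad\text{for all }t,\qquad |W_T-g|\le\eta .$$

PROOF. Suppose first that $g=\operatorname{div}(a^pe)$, where $0\le a\in C_c^\infty(D)$ and $e$ is a unit vector. Fix a smooth non-decreasing $\theta:\mathbf R\to[0,1]$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. After a dilation, we may assume that $\int(\theta')^p=1$. For large $L$, put $\delta=L^{1-p}$ and
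$$u_t(x)=u(x)+\delta a(x)\theta(y),\qquad y=t-L^p\,x\cdot e .$$
When $t$ runs over a sufficiently large compact interval, this is a lifting from $u$ to $u+\delta a$, up to a shift of time.

We have $\nabla u_t=\xi(x,y)$, where
$$\xi=q-La\theta'(y)e,\qquad q=\nabla u+\delta\theta(y)\nabla a .$$
In terms of the independent variables $x,y$, the identity
$$(-\Delta_pu_t)\,\partial_tu_t=\partial_t\frac{|\nabla u_t|^p}{p}-\operatorname{div}\big(A(\nabla u_t)\,\partial_tu_t\big)$$
becomes
$$(-\Delta_pu_t)\,\partial_tu_t=\partial_y\Big[\frac{|\xi|^p}{p}+A(\xi)\cdot(q-\xi)\Big]-\theta'\operatorname{div}_x\big(aA(\xi/L)\big).$$
Therefore
$$W_t=\Big[\frac{|\xi|^p}{p}+A(\xi)\cdot(q-\xi)\Big]-\frac{|\nabla u|^p}{p}-\int_{-\infty}^y\theta'\operatorname{div}_x\big(aA(\xi/L)\big)\,dy'.$$
By convexity, the bracket is at most $|q|^p/p$, with equality at the final time. As $L\to\infty$, we have $q\to\nabla u$ uniformly. Also, $\xi/L\to-a\theta'e$ uniformly, together with the first derivatives in $x$. Since $A$ is $C^1$, it follows that
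$$W_t\le g\int_{-\infty}^y(\theta')^p\,dy'+o(1),\qquad W_T=g+o(1),$$
uniformly. This settles the special case.

In the general case, uniform approximation allows us to assume that $g$ is smooth. As $D$ is connected, $g=\operatorname{div}Y$ for some $Y\in C_c^\infty(D,\mathbf R^n)$. Let $0\le\chi\in C_c^\infty(D)$ be equal to $1$ on the support of $Y$, and let $M>\max|Y|$. The components of $Y$ satisfy
$$Y_j=\big(\chi(M+Y_j)^{1/p}\big)^p-\big(\chi M^{1/p}\big)^p .$$
So $g=g_1+\dots+g_{2n}$, with each $g_i$ of the special form.

Apply the special case successively to $g_1/N,\dots,g_{2n}/N$, with tolerance $\eta'$, and repeat this round $N$ times. After $r$ rounds, the work is within $2nN\eta'$ of $(r/N)g$. During the next round, it is at most
$$g^++\frac1N\sum_i\|g_i\|_\infty+2nN\eta'.$$
The total displacement has $C^2$ norm at most $2nN\eta'$. It suffices to take $N$ large and then $\eta'$ small. $\triangle$

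Lemma 1 allows us to turn an integral inequality into a pointwise one.

**LEMMA 2.** - *Let $\Phi$ be continuous on $\overline\Omega\times[0,+\infty[$, with $\Phi(\cdot,0)>0$. Let $(v_t)_{0\le t\le1}$ be a lifting with $v_0=0$ and $J_\Phi(v_t)<0$ for all $t$. Then there is a lifting $(u_t)$ from $0$ to $v_1+\eta\zeta$ such that*
$$W_t(x)<\Phi(x,u_t(x))\qquad\text{on }\overline\Omega\times[0,T].\tag3$$
*Here $\eta>0$, and $\zeta\in C_c^\infty(\Omega)$ satisfies $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}v_1$.*

PROOF. Let $V_t$ be the work of $(v_t)$, and put $\sigma_t=\Phi(\cdot,v_t)-V_t$. Then $\int\sigma_t=-J_\Phi(v_t)>0$. Moreover, $\sigma_0>0$ on $\overline\Omega$, and $\sigma_t=\sigma_0$ outside $\operatorname{supp}v_1$.

Choose $\chi\in C_c(\Omega)$, with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}v_1$, such that $\int\chi\sigma_t>0$ for all $t$. Set
$$c_t=\frac{\int\chi\sigma_t}{\int\chi\sigma_0},\qquad g_t=\chi(\sigma_t-c_t\sigma_0).$$
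Then $g_0=0$ and $\int g_t=0$. For some constant $\kappa>0$, we also have
$$\Phi(\cdot,v_t)-V_t-g_t=(1-\chi+c_t\chi)\sigma_0\ge\kappa .\tag4$$
Fix a connected open set $D$ with $\operatorname{supp}\chi\subset D\Subset\Omega$, and a cut-off function $\zeta$ equal to $1$ on $D$.

Let $t_i=i/N$ and $z_0=0$. For $i=1,\dots,N$, we make two moves. First, we follow $v_t+z_{i-1}$ for $t\in[t_{i-1},t_i]$. Next, we apply Lemma 1 to $g_{t_i}-g_{t_{i-1}}$, with tolerance $\eta/N$, and call the resulting function $v_{t_i}+z_i$. Each $z_i$ is non-negative, supported in $D$, and satisfies $\|z_i\|_{C^2}\le\eta$. At the end, we pass linearly from $v_1+z_N$ to $v_1+\eta\zeta$. This last move has work $O(\eta)$.

Up to the parameter $t$, the accumulated work of the moves of the first kind differs from $V_t$ by at most
$$\|v_1\|_\infty\sup\{\|\Delta_p(v_\tau+z)-\Delta_pv_\tau\|_\infty:\ 0\le\tau\le1,\ \|z\|_{C^2}\le\eta\},$$
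which tends to $0$ with $\eta$. The first $i$ moves of the second kind contribute $g_{t_i}$, with error at most $\eta$. An unfinished move of that kind adds at most $\max_i\|g_{t_i}-g_{t_{i-1}}\|_\infty+\eta$.

Thus, at every moment, if $t$ is the current parameter, the function lies between $v_t$ and $v_t+\eta$, and the work is at most $V_t+g_t+o(1)$, uniformly as $N\to\infty$ and $\eta\to0$. Now (3) follows from (4). $\triangle$

**LEMMA 3.** - *Let $(u_t)$ be a lifting with $u_0=0$ and $\rho=\max u_T>0$. Assume (3), where $\Phi$ is continuous on $\overline\Omega\times[0,\rho]$. Then there is a polynomial $f$ such that $F<\Phi$ on $\overline\Omega\times[0,\rho]$, $f(\cdot,0)>0$ on $\overline\Omega$, and*
$$f(x,u_t(x))>-\Delta_pu_t(x)\qquad\text{on }\overline\Omega\times[0,T].\tag5$$

PROOF. For $C>\max_{x,t}|\Delta_pu_t(x)|$, define
$$f_0(x,s)=\begin{cases}C&\text{if }s=0,\\ \max\{-\Delta_pu_t(x):u_t(x)=s\}&\text{if }0<s\le u_T(x),\\ -C&\text{if }u_T(x)<s\le\rho .\end{cases}$$
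This function is bounded and upper semicontinuous. If $\partial_tu_t(x)>0$, the value $u_t(x)$ is taken at no other time. Hence a change of variables gives $F_0(x,u_t(x))=W_t(x)$. For $s>u_T(x)$, we have $F_0(x,s)=W_T(x)-C(s-u_T(x))$. By (3) and the uniform continuity of $\Phi$, we get $F_0<\Phi$ everywhere when $C$ is large.

Take continuous functions $f_1\ge f_2\ge\dots$ converging pointwise to $f_0$. Their primitives decrease to $F_0$. The compact sets $\{F_i\ge\Phi\}$ are nested and have empty intersection, so one of them is empty. For that $i$, take a polynomial $f$ with $f_i<f<f_i+\varepsilon$, where $\varepsilon$ is small. $\triangle$

The last lemma is a weak form of the classical sweeping principle.

**LEMMA 4.** - *Let $(u_t)$ be a lifting with $u_0=0$, and let $f$ be continuous on $\overline\Omega\times[0,+\infty[$ and satisfy (5). Let $0\le w\in W^{1,p}(\Omega)$ solve $-\Delta_pw=f(x,w)\in L^1_{\rm loc}(\Omega)$ in distributions. Then $w\ge u_T$.*

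PROOF. There is $\tau>0$ such that $f(x,u_t(x))\ge-\Delta_pu_{t'}(x)$ whenever $|t-t'|\le\tau$. Suppose that $w\ge u_t$ and $t\le t'\le t+\tau$. At almost every point where $w<u_{t'}$, the value of $w$ is taken by the lifting at a time in $[t,t']$. So $f(x,w)\ge-\Delta_pu_{t'}$ there. The function $(u_{t'}-w)^+$ is bounded and compactly supported. Testing with it and using (2), we find $w\ge u_{t'}$. Finitely many such steps lead from $0$ to $T$. $\triangle$

*Proof of Theorem 1.* The sub-level set is relatively open in the convex set $K_\rho$. Hence $\mathcal C$ is relatively open and polygonally connected. It is clear that (i) implies (ii).

Assume (iii), and let $f$ be as in (i). There is $c>0$ such that $J_\Phi\le J_F-c$ on $K_\rho$. Let $(u_k)$ be a minimizing sequence for $J_F$ on $\mathcal C$, with $J_F(u_k)\le0$. We may assume that $u_k\to u$ weakly and almost everywhere. Then $J_F(u)\le\inf_{\mathcal C}J_F\le0$. By the convexity of $E$ and dominated convergence, $J_\Phi\le-c+o(1)$ on the segment joining $u_k$ to $u$. So $u\in\mathcal C$, and $\|u\|_\infty<\rho$.

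Put $f(x,s)=f(x,0)$ for $s<0$. If $\varphi\in C_c^\infty(\Omega)$ and $|t|$ is small, then $(u+t\varphi)^+\in\mathcal C$, and
$$J_F(u+t\varphi)\ge J_F((u+t\varphi)^+)\ge J_F(u).\tag6$$
Thus $u$ is a weak solution, and (i) holds.

Now suppose that (iii) fails, and take $\bar u\in\mathcal C$ with $\|\bar u\|_\infty=\rho$. Join $0$ to $\bar u$ by a polygonal path in $K_\rho$ on which $J_\Phi\le-2\kappa<0$. We first replace this path by a monotone one, adapting an argument of Bienstock and Seymour [4] from graph searching.

Choose $\delta>0$ such that $|\Phi(x,s)-\Phi(x,s')|\le\kappa/|\Omega|$ whenever $|s-s'|\le\delta$. Consider the chains $w_0,\dots,w_k$ in $K_\rho$ such that
$$w_0=0,\qquad w_k\ge\bar u,\qquad w_i\le w_{i-1}+\delta,\qquad J_\Phi(w_i)\le-2\kappa .$$
For a suitable $k$, they form a non-empty weakly compact set. Among the chains which minimize $\sum_iJ_\Phi(w_i)$, choose one which minimizes $\sum_i\int w_i$.

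Let $2\le i\le k$. If $J_\Phi(w_{i-1}\vee w_i)<J_\Phi(w_i)$, replacing $w_i$ by $w_{i-1}\vee w_i$ gives an admissible chain with a smaller first sum. This is impossible, so (1) yields
$$J_\Phi(w_{i-1}\wedge w_i)\le J_\Phi(w_{i-1}).$$
Replacing $w_{i-1}$ by $w_{i-1}\wedge w_i$ therefore gives another admissible chain which minimizes the first sum. The minimality of the second sum forces $w_{i-1}\le w_i$.

Hence $0\le w_i-w_{i-1}\le\delta$ for all $i$. By the convexity of $E$ and the choice of $\delta$, we have $J_\Phi\le-\kappa$ on each segment $[w_{i-1},w_i]$.

Extend $\Phi$ by setting $\Phi(x,s)=\Phi(x,\rho)$ for $s>\rho$. Multiply the chain by a number slightly larger than $1$, and approximate its increments in $X$ by non-negative functions of $C_c^\infty(\Omega)$. Linear interpolation gives a lifting $(v_t)$ with $v_0=0$, $J_\Phi(v_t)<0$ and $\max v_1>\rho$.

Apply Lemma 2, and stop the resulting lifting at the first time $T$ at which $\max u_T=\rho$. Let $f$ be the polynomial given by Lemma 3. By Lemma 4, every non-negative weak solution $w$ of $(P_f)$ satisfies $w\ge u_T$, so $\|w\|_\infty\ge\rho$. Thus (ii) fails. $\triangle$

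REMARK 1. - Let also $p>n$, and let $c_\Omega$ be the norm of the embedding of $X$ into $L^\infty(\Omega)$. If $\Phi(x,s)=m(x)$, the sub-level set is convex, and (iii) reads
$$p\,c_\Omega^p\int_\Omega m\,dx\le\rho^p .$$
This is the kind of condition through which the principle of [12] is applied for $p>n$ (see [5]). Theorem 1 shows that it is necessary for (i), for every domain and every positive continuous weight.

REMARK 2. - The restriction $p\ge2$ enters only through the $C^1$ regularity of $A$. We have not proved Theorem 1 for $1<p<2$.

When $p\le n$, functions of height $\rho$ can have arbitrarily small norm in $X$, so (iii) always fails. Repeating the construction on smaller and smaller balls gives a global statement.

**THEOREM 2.** - *Let $2\le p\le n$ and $\varepsilon>0$. There is $f\in C^\infty(\mathbf R^n\times\mathbf R)$, with $F\le\varepsilon$ on $\overline\Omega\times\mathbf R$, such that $(P_f)$ has no bounded weak solution. If $p=2$, one can choose $f$ so that $(P_f)$ has no weak solution at all.*

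PROOF. Put $\varepsilon_j=2^{-j-2}\varepsilon$ and $s_0=0$, and fix a ball $B_0\Subset\Omega$. Suppose that a ball $B_j$ and a number $s_j$ have been chosen. As $p\le n$, there is $v\in C_c^\infty(B_j)$, with $0\le v\le1$ and $v=1$ on a ball $B_{j+1}$, such that $E(v)<\varepsilon_j|B_j|$.

Apply Lemma 2 in $B_j$, with $\Phi=\varepsilon_j$ and $v_t=tv$. We get a lifting $(u_t)$, supported in $B_j$, whose final function equals its maximum $1+\eta$ on $B_{j+1}$. Set $s_{j+1}=s_j+1+\eta$. Lemma 3, applied in $\Omega$, gives a smooth $f_j$ such that, for $x\in\overline\Omega$,
$$f_j(x,s_j+u_t(x))>-\Delta_pu_t(x),\qquad \int_{s_j}^sf_j(x,\tau)\,d\tau<\varepsilon_j\quad(s_j\le s\le s_{j+1}).\tag7$$

When $p=2$, we modify $f_j$ as follows. Let $Z_j$ be the set of all $w\in W^{1,2}(B_0)$, of norm at most $j+1$, such that $w\le s_j$ on at least half of $B_0$ and $w\ge s_{j+1}$ on $B_{j+1}$. Fix a non-zero $\chi\in C_c^\infty(]s_j,s_{j+1}[)$ with $0\le\chi\le1$, and put
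$$\psi_\omega(s)=\chi(s)\sin\omega s,\qquad\Theta(s)=\int_{-\infty}^s|\psi_\omega| .$$
For large $\omega$, we have $\Theta(s_{j+1})\ge c>0$, with $c$ independent of $\omega$. If $w\in Z_j$, then $\Theta(w)$ vanishes on at least half of $B_0$. The Poincaré inequality gives
$$c|B_{j+1}|\le\int_{B_0}\Theta(w)\le C\int_{B_0}|\psi_\omega(w)||\nabla w|\le C(j+1)\Big(\int_{B_0}|\psi_\omega(w)|\Big)^{1/2}.$$
On the other hand, $\int_{s_j}^s\psi_\omega\to0$ uniformly as $\omega\to\infty$.

Let $M_j$ be the maximum of $|f_j|$ on $\overline\Omega\times[s_j,s_{j+1}]$. By the above, we can take a multiple $\psi$ of some $\psi_\omega$, with primitive as small as we wish, such that
$$\int_{B_0}|\psi(w)|\ge2(j+1+M_j|B_0|)\qquad\text{for all }w\in Z_j.$$
The functions $|\psi(w)|$, with $w\in Z_j$, form a relatively compact subset of $L^1(B_0)$. So the inequality $|\cos t|\ge(1+\cos2t)/2$ and the Riemann–Lebesgue lemma give, for large $\Lambda$,
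$$\int_{B_0}|\psi(w)\cos\Lambda x_1|\,dx\ge j+M_j|B_0|\qquad\text{for all }w\in Z_j.\tag8$$

Replace $f_j$ and $u_t$ by
$$f_j+\psi(s)\cos\Lambda x_1\qquad\text{and}\qquad\tilde u_t=u_t+\Lambda^{-2}\psi(s_j+u_t)\cos\Lambda x_1 .$$
For large $\Lambda$, the family $(\tilde u_t)$ is a lifting from $0$, supported in $B_j$, with the same range and the same final value on $B_{j+1}$. Moreover,
$$-\Delta\tilde u_t=-\Delta u_t+\psi(s_j+u_t)\cos\Lambda x_1+O(\Lambda^{-1}).$$
Hence (7) remains true.

We return to general $p$ and join the pieces. Take constants $C_j>0$ such that $C_j$ and $C_{j+1}$ both exceed $f_j$ on $\overline\Omega\times[s_j,s_{j+1}]$. Let $\beta_j(s)$ be a smooth cut-off function equal to $1$ near $s_j$, supported in a short interval which avoids the supports of the functions $\psi$. Put $f=C_0$ for $s\le0$, and
$$f=f_j+\beta_j(C_j-f_j)+\beta_{j+1}(C_{j+1}-f_j)\qquad\text{for }s_j\le s\le s_{j+1}.$$
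Then $f$ is smooth, and $f\ge f_j$ on $\overline\Omega\times[s_j,s_{j+1}]$. If the intervals are short enough, $F\le\sum_j2\varepsilon_j=\varepsilon$.

Let $w$ be a weak solution. Take non-negative $\varphi_i\in C_c^\infty(\Omega)$ converging to $w^-$ in $X$. Testing with $\varphi_i\wedge w^-$ and passing to the limit, we get $w\ge0$. If $w\ge s_j$ on $B_j$, then Lemma 4, applied in $B_j$ to $w-s_j$, gives $w\ge s_{j+1}$ on $B_{j+1}$. By induction, this holds for every $j$, and $w$ is unbounded.

If $p=2$, it follows that $w\in Z_j$ for all large $j$. Then (8) gives $\int_{B_0}|f(x,w)|\,dx\ge j$ for all large $j$, contrary to $f(\cdot,w)\in L^1_{\rm loc}(\Omega)$. $\triangle$

REMARK 3. - For $p=2$, Hammerstein's theorem [9], in its usual modern form, gives a solution when $F(x,s)\le\lambda s^2/2+C$ with $\lambda<\lambda_{1,2}$ and $f$ has subcritical growth. For right-hand sides $f(u)+h(x)$, the growth condition can be dropped ([6]; see also [7] and [1], and [2] for other results with arbitrary growth). Theorem 2 shows that it cannot be dropped for general smooth $f(x,u)$ in any dimension $n\ge2$. In that example, $J_F:X\to\,]-\infty,+\infty]$ is coercive and sequentially weakly lower semicontinuous, so it attains its minimum. Minimizers which fail the Euler equation are known, for other integrands, from Ball and Mizel [3]. Here the equation is semilinear, and no function of $X$ solves it.

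The preceding construction uses deep and narrow wells of $F(x,\cdot)$. These cannot occur when $f\ge0$, which is the setting of Theorem 8 of [13]. In that setting there is a different exact criterion, which is meaningful for all $p>1$ and all $n$.

Let $0\le m\in L^1(\Omega)$. Denote by $Q(m)$ the set of all bounded non-negative $u\in X$ such that
$$E(u)\le E(v)+\int_{\{v<u\}}m\,dx\qquad\text{for all }v\in X\text{ with }0\le v\le u,$$
and put
$$H(\Omega,m)=\sup_{u\in Q(m)}\|u\|_\infty .$$
Note that $Q(\tau^pm)=\tau Q(m)$ for $\tau>0$.

**THEOREM 3.** - *Let $p>1$, $\rho>0$ and $0\le m\in L^1(\Omega)$.*

*(a) Let $\rho>H(\Omega,m)$. Let $f:\Omega\times[0,\rho]\to\mathbf R$ be a Carathéodory function such that $\sup_s|f(\cdot,s)|\in L^1(\Omega)$, $f(\cdot,0)\ge0$ and*
$$F(x,t)-F(x,s)\le m(x)\qquad(0\le s\le t\le\rho).$$
*Then $(P_f)$ has a weak solution with $0\le u\le H(\Omega,m)$. For $f\ge0$, the last hypothesis is just $F(x,\rho)\le m(x)$.*

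*(b) Let $\rho<H(\Omega,m)$. Then there is a Carathéodory function $f$, with $0\le f\le Cm$ for some constant $C$ and $F(\cdot,\rho)\le m$, such that $(P_f)$ has no weak solution in $K_\rho$.*

PROOF. (a) Let $u$ minimize $J_F$ on $K_\rho$. The inequality $J_F(u)\le J_F(v)$, for $0\le v\le u$, shows that $u\in Q(m)$. Hence $\|u\|_\infty\le H(\Omega,m)<\rho$, and we conclude as in (6).

(b) By scaling, there are $\sigma,\theta\in\,]0,1[$ and $b\in Q(\theta\sigma m)$ such that $B:=\|b\|_\infty>\rho$. Put $d\mu=\sigma m\,dx$. For $0\le g\in L^\infty(\Omega)$, let
$$\Psi(g)=\min\Big\{E(v)+\int_\Omega g(b-v)\,d\mu:\ v\in X,\ 0\le v\le b\Big\},$$
and let $u[g]$ be the unique minimizer.

By (1) and uniqueness, $g\le g'$ implies $u[g]\le u[g']$. By weak compactness and uniqueness, if $g_i\to g$ boundedly almost everywhere, then $\Psi(g_i)\to\Psi(g)$ and $u[g_i]\to u[g]$ in $L^p$. We also have $0\le\Psi\le E(b)$ and
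$$\Psi(g')\le\Psi(g)+\int_\Omega(g'-g)(b-u[g])\,d\mu,\tag9$$
$$\int_\Omega A(\nabla u[g])\cdot\nabla\varphi\,dx\le\int_\Omega g\varphi\,d\mu\qquad(\varphi\in X,\ 0\le\varphi\le u[g]).\tag{10}$$

We claim that, for each $\varepsilon>0$, there is $L\ge1$ such that
$$\Psi(g)\ge E(b)-\varepsilon-\theta\mu(\{g<L\})\qquad\text{for all }g.\tag{11}$$
By weak lower semicontinuity, we can choose $L$ so that $E(v)\ge E(b)-\varepsilon$ whenever $\|v-b\|_\infty\le1/L$. Given $0\le v\le b$, put $z=(b-v-1/L)^+$. Then
$$E(b-z)+E(v+z)=E(b)+E(v),\qquad E(v+z)\ge E(b)-\varepsilon .$$
Since $b\in Q(\theta\sigma m)$, it follows that
$$E(v)\ge E(b-z)-\varepsilon\ge E(b)-\varepsilon-\theta\mu(\{z>0\}).$$
Finally, $\mu(\{z>0\})\le\mu(\{g<L\})+\int g(b-v)\,d\mu$. This proves (11).

We now look for a load $g$ whose gradual application lifts $0$ almost up to $b$, with a pointwise bound on the work. We find it by an iteration modelled on Zermelo's method for rating players in a tournament [16], in the form explained in [10].

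Fix an integer $N$ and put $k=N^2$. For functions $g\le N$ which are bounded below by a positive constant, define
$$V[g]=\frac1k\sum_{j=1}^k\big(b-u[jg/k]\big),\qquad Sg=\frac1{\max\{V[g],1/N\}},$$
$$G(g)=\sum_{j=1}^k\frac{\Psi(jg/k)}j-\int_\Omega\log g\,d\mu .$$
At each point, $Sg$ minimizes $r\mapsto rV[g]-\log r$ on $]0,N]$. Hence (9) gives $G(Sg)\le G(g)$.

The map $S$ preserves order, and $\min\{N,1/B\}\le Sg\le N$. So its iterates, starting from the constant $N$, decrease to a function $g=g_N$ with $Sg=g$ and $G(g)\le G(N)$. In particular,
$$gV[g]\le1,\qquad\int_\Omega\log\frac Ng\,d\mu\le\sum_{j=1}^k\frac{\Psi(j/N)-\Psi(jg/k)}j .\tag{12}$$

Since $\Psi(j/N)\le(j/N)B\mu(\Omega)$, the terms with $j\le N$ contribute at most $B\mu(\Omega)$. By (11), the remaining terms contribute at most
$$\sum_{N<j\le k}\frac{\varepsilon+\theta\mu(\{jg<Lk\})}j\le\varepsilon\log N+\theta\int_\Omega\log\frac{LN}g\,d\mu .$$
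Consequently,
$$(1-\theta)\int_\Omega\log\frac N{g_N}\,d\mu\le\varepsilon\log N+(B+\log L)\mu(\Omega).$$
As $\varepsilon$ is arbitrary, the integral is $o(\log N)$. Its integrand is non-negative, so $g_N\to+\infty$ in $\mu$-measure.

We also have
$$E(u[g_N])+\int_\Omega g_N(b-u[g_N])\,d\mu\le E(b).$$
Thus every weak limit point $\bar v$ of $(u[g_N])$ satisfies $E(\bar v)\le E(b)$ and $\bar v=b$ $\mu$-almost everywhere. The definition of $Q$ then gives $E(b)\le E((b+\bar v)/2)$, and strict convexity forces $\bar v=b$. We can therefore fix $N$ so large that
$$\|u[g_N]\|_\infty>\rho,\qquad\sigma\Big(1+\frac{B+1}N\Big)\le1 .$$

Write $g=g_N$ and $u_j=u[jg/k]$, so that $0=u_0\le\dots\le u_k\le b$. Define
$$f(x,s)=\frac{\sigma m(x)g(x)}k\sum_{j=0}^{k-1}\Big(1-k\operatorname{dist}\big(s,[u_j(x),b(x)]\big)\Big)^+ .$$
Then $0\le f\le Nm$. By (12),
$$\int_{\mathbf R}f(x,s)\,ds\le\sigma mg\Big(V[g]+\frac{B+1}k\Big)\le m .$$

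Suppose that $w\in K_\rho$ is a weak solution, and that $w\ge u_j$ for some $j<k$. On the set $\{w<u_{j+1}\}$, we have $f(x,w)\ge\sigma mg\,(j+1)/k$. Testing the equation and (10) with $(u_{j+1}-w)^+$, and using (2), we obtain $w\ge u_{j+1}$. By induction, $w\ge u_k$. This contradicts $\|u_k\|_\infty>\rho$. $\triangle$

It remains to estimate the threshold. Let $\Omega^\sharp=B(0,R)$ be the ball with the same measure as $\Omega$, and let $\sharp$ denote Schwarz symmetrization. Radial functions are regarded as functions of $r=|x|$. Put
$$\ell(\Omega)=H(\Omega,1/p),$$
so that $H(\Omega,m)=(pm)^{1/p}\ell(\Omega)$ for constant $m$.

The upper bounds below use the classical truncation and symmetrization methods for bounding minimizers (see [8] and [14]). By Theorem 3(b), the lower bounds yield problems with no solution in $K_\rho$.

**THEOREM 4.** - *Let $p>1$ and $0\le m\in L^1(\Omega)$.*

*(a) One has $H(\Omega,m)\le H(\Omega^\sharp,m^\sharp)$.*

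*(b) Put $\gamma=(pm^\sharp)^{1/p}$. If $r^{n-1}\gamma(r)^{p-1}$ is positive and non-decreasing on $]0,R[$, then*
$$H(\Omega^\sharp,m^\sharp)=\int_0^R\gamma(r)\,dr .$$
*In particular, $\ell(\Omega)\le\ell(\Omega^\sharp)=R$.*

*(c) One has*
$$1\le\ell(\Omega)\,\lambda_{1,p}^{1/p}\le30\Big(1+\frac np\Big).$$
*For balls, the middle term is at least $\max\{1,n/p\}$, so the upper bound has the optimal order in $n$ and $p$.*

PROOF. Let $u\in Q(m)$. Taking $v=u\wedge t$, we get
$$E((u-t)^+)\le\int_{\{u>t\}}m\,dx\qquad(t\ge0).\tag{13}$$
Put $U=u^\sharp$. Use (13) with $t=U(r)$, together with the inequalities of Pólya–Szegő and Hardy–Littlewood. This gives
$$\int_{B(0,r)}|\nabla U|^pdx\le p\int_{B(0,r)}m^\sharp dx\qquad(0<r\le R).\tag{14}$$

(a) On $\Omega^\sharp$, minimize $I(v)=E(v)+\int_{\{v<U\}}m^\sharp dx$ over the functions $v\in W^{1,p}_0(\Omega^\sharp)$ with $0\le v\le U$. This functional is sequentially weakly lower semicontinuous, by Fatou's lemma, and satisfies (1). So a minimizer $v$ with the largest integral is the largest minimizer. It is therefore radial. Comparison with smaller functions shows that $v\in Q(m^\sharp)$.

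If $\|v\|_\infty<\|U\|_\infty$, there is $r\in\,]0,R]$ such that $v<U$ on $]0,r[$ and $v(r)=U(r)$. By (14), replacing $v$ by $U$ in $B(0,r)$ does not increase $I$. This contradicts the maximality of $v$. Hence $\|v\|_\infty=\|u\|_\infty$, which proves (a).

(b) Let $r_0$ be the radius of $\{U>0\}$. The weight $r^{1-n}\gamma^{1-p}$ is non-increasing, so it is a positive superposition of indicator functions of intervals $]0,r[$. Thus (14) implies
$$\int_0^{r_0}|U'|^p\gamma^{1-p}dr\le\int_0^{r_0}\gamma\,dr .$$
By Hölder's inequality,
$$\|u\|_\infty=\int_0^{r_0}|U'|\,dr\le\int_0^{r_0}\gamma\,dr .\tag{15}$$
Note that only (13) was used to obtain (15). Applied on $\Omega^\sharp$, this gives the upper bound in (b).

Conversely, every bounded non-negative $u\in W^{1,p}_0(\Omega^\sharp)$ with $|\nabla u|^p\le pm^\sharp$ belongs to $Q(m^\sharp)$. The truncations of $x\mapsto\int_{|x|}^R\gamma\,dr$ give the lower bound.

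(c) Let $\phi\ge0$ be a first eigenfunction, normalized by $\lambda_{1,p}\|\phi\|_\infty^p=1$. For $0\le v\le\phi$, we have
$$E(\phi)-E(v)\le\frac{\lambda_{1,p}}p\int_\Omega(\phi^p-v^p)\,dx\le\frac1p|\{v<\phi\}| .$$
So $\phi\in Q(1/p)$, and the first inequality follows.

Now let $u\in Q(1/p)$, with $M=\|u\|_\infty>0$. Choose $x_0\in\overline\Omega$ such that $u$ has essential supremum $M$ in every neighbourhood of $x_0$. Put
$$z=(u-|x-x_0|)^+,\qquad \nu(t)=|\{z>t\}| .$$
Then $\|z\|_\infty=M$ and $\nu(0)\le|B(0,M)|$.

Comparing $u$ with $u\wedge(t+|x-x_0|)$, we find $\int_{\{z>t\}}|\nabla u|^p\le2\nu(t)$. Hence
$$\int_\Omega|\nabla(z-t)^+|^pdx\le3^p\nu(t)\qquad(t\ge0).\tag{16}$$
So $\frac13(z-M/2)^+$ satisfies (13) with $m=1/p$, and (15) gives
$$\nu(M/2)\ge|B(0,M/6)|\ge6^{-n}\nu(0).$$
On the other hand, let $d=3e\lambda_{1,p}^{-1/p}$. By (16) and the Poincaré inequality, $\nu(t+d)\le e^{-p}\nu(t)$. Therefore $6^{-n}\le e^{-p(M/(2d)-1)}$, that is,
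$$M\le2d\Big(1+\frac np\log6\Big)\le30\Big(1+\frac np\Big)\lambda_{1,p}^{-1/p}.$$

Finally, on $B(0,R)$, the identity $n\int\phi^p=-p\int\phi^{p-1}x\cdot\nabla\phi$ and Hölder's inequality give $R\lambda_{1,p}^{1/p}\ge n/p$. $\triangle$

REMARK 4. - Let $p\le n$ and $m\in L^q(\Omega)$, with $q>n/p$. Then $m^\sharp(r)\le Cr^{-n/q}$, and (a) and (b) show that $H(\Omega,m)<+\infty$. So, for non-negative $f$, a bound on the potential is effective also in the range of Theorem 2.

We close by returning to Theorem 8 of [13].

**COROLLARY 1.** - *Let $p>1$, and let $f:\Omega\times[0,\rho]\to[0,+\infty[$ be a bounded Carathéodory function. Assume that, for some ball $B\Subset\Omega$,*
$$\limsup_{s\to0^+}s^{-p}\int_BF(x,s)\,dx=+\infty ,$$
*and that $pF(\cdot,\rho)\le c\rho^p$, where $0<c<\ell(\Omega)^{-p}$. Then $(P_f)$ has a positive weak solution such that*
$$\|u\|_\infty<\rho,\qquad\int_\Omega|\nabla u|^pdx<\lambda_{1,p}\rho^p|\Omega| .$$
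*On every domain, this statement is false for each $c>\ell(\Omega)^{-p}$.*

PROOF. Apply Theorem 3(a) with $m=c\rho^p/p$. The solution $u$ found there minimizes $J_F$ on $K_\rho$. If $\zeta$ is a cut-off function equal to $1$ on $B$, then $J_F(s\zeta)<0$ for a suitable small $s>0$. Hence $J_F(u)<0$. So $u\ne0$, and
$$pE(u)<c\rho^p|\Omega|<\lambda_{1,p}\rho^p|\Omega|$$
by Theorem 4(c). A non-zero, non-negative solution of $-\Delta_pu=f(x,u)\ge0$ is positive, by the strong maximum principle [15].

If $c>\ell(\Omega)^{-p}$, choose $c'$ strictly between these two numbers. Take the function given by Theorem 3(b) for $m=c'\rho^p/p$, and add a small positive constant to it. The last step in the proof of Theorem 3 uses only a lower bound on $f$, so there is still no solution in $K_\rho$. $\triangle$

REMARK 5. - Corollary 1 gives the conclusion of Theorem 8 of [13], together with a uniform bound. It needs neither the growth condition nor the hypotheses $(a_2)$–$(a_4)$ made there, and it allows $f$ to depend on $x$. The price is that $\lambda_{1,p}$ is replaced by $\ell(\Omega)^{-p}$, which is the best constant in this generality and equals $R^{-p}$ on a ball of radius $R$. The earlier criteria of [7] and [1], which also involve the potential only, concern right-hand sides $f(u)+h(x)$. Their constants depend on the size of a ball or a box containing $\Omega$, whereas $\ell(\Omega)^{-p}$ is comparable to $\lambda_{1,p}$ on every domain.

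&nbsp;
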